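# High-Dimensional Kernel Methods under Arbitrary Re-weighting: The Limit of Implicit Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Suzuki and Cevher (2024) bounded the variance of re-weighted kernel ridge regression for $n\asymp d$ with no condition on the weights. We determine how far such a bound can extend. For training inputs uniform on the sphere, we study the largest variance over all data-dependent weights and all ridge parameters. Under moderate covariate shift, it stays bounded for the Gaussian kernel if and only if $n$ is polynomial in $d$. For the Matérn kernel of smoothness $\nu$, it stays bounded if and only if $\log n=O((d\log^\nu d)^{1/(1+\nu)})$. For the Laplace kernel and a ReLU neural tangent kernel, the threshold is $\log n\asymp d^{2/3}\log^{1/3}d$. Below the threshold we compute the exact limit, which is the height of the tallest multiple-descent peak. For kernels with polynomially decaying coefficients we give matching upper and lower bounds above the threshold, and construct a shift whose exact density ratio attains them.

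## 1 Introduction

Under covariate shift, training inputs follow a distribution $p$ and test inputs follow another distribution $q$. The usual correction is *importance weighting* (IW), which multiplies each loss by $w=\mathrm dq/\mathrm dp$ (Shimodaira, 2000). Its price is variance, and classical guarantees control that price through bounds on the weights or their moments.

Chen et al. (2024) found that high-dimensional kernel methods need no such bounds. Their variance estimate (their Theorem 4.4) holds for arbitrary weights when the sample size $n$ is proportional to the dimension $d$. The reason is that the nonlinear part of the kernel acts as a ridge, which no choice of weights can remove. However, this implicit ridge shrinks as $n$ grows. This raises the question:

> *For how many samples does implicit regularization protect kernel regression against every re-weighting?*

We answer it for the re-weighted kernel ridge regression (KRR) estimator

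$$\bar f:=\arg\min_{f\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n\bar w_i\,(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{1}$$

The weights $\bar w_i\ge0$ and the parameter $\lambda>0$ may depend on all training inputs and on $q$.

### 1.1 Contributions

- **Upper bound.** Let $\gamma$ be the implicit ridge at sample size $n$, and let $\mathsf D$ be the order-2 Rényi divergence of the shift. For kernels with polynomially decaying coefficients, every re-weighting has variance at most of order
$$\sigma^2\Big(1+\frac{\log(nd)+\mathsf D}{d\,\gamma}\Big).$$
This holds whenever $\log(nd)+\mathsf D\le d^{1-c}$ for a fixed $c>0$ (Theorem 4.2).
- **Lower bound.** This order is attained by the indicator of a thin slab, even without a shift. Its growing term is also attained by the exact density ratio of a suitable shift, for every $\lambda\le n^{-1/2}$ (Theorem 4.3).
- **Exact constant and thresholds.** We compute the limit of the worst-case variance in the stable range (Theorem 4.4). We then locate the end of that range for standard kernels (Corollary 4.5).

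### 1.2 Related works

**High-dimensional kernel regression.** The implicit ridge appears in El Karoui (2010) and Liang & Rakhlin (2020). For polynomial sample sizes, the unweighted variance vanishes between integer powers of $d$ and peaks at those powers (Liang et al., 2020; Ghorbani et al., 2021; Misiakiewicz, 2022; Xiao et al., 2022; Zhang et al., 2024). Rizzi et al. (2026) study anisotropic inputs. Medvedev et al. (2024) treat super-polynomial sample sizes under a Gaussian design ansatz. These works concern the full, unweighted sample.

**Covariate shift.** Cortes et al. (2010), Ma et al. (2023) and Gogolashvili et al. (2023) bound the risk using bounds or moment conditions on the density ratio. Kolossov et al. (2024) and Stromberg et al. (2025) obtain proportional asymptotics for prescribed families of selection or weighting rules. The closest work is Chen et al. (2024), whose bound covers arbitrary weights for $n\asymp d$ and has no matching lower bound. We know of no earlier determination of the supremum over weights in this model.

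**Random matrix theory.** Niu et al. (2025) analyze inverses of randomly sampled and re-weighted matrices. Here the weights may be chosen after seeing the whole design, so our estimates must hold for all subsets at once. We borrow three ideas:

- A weighted least-squares solution is an average of subset solutions. This goes back to Jacobi; see Ben-Tal & Teboulle (1990), and Stewart (1989) for weight-free norm bounds.
- Isoperimetry can be combined with a net over a function class, as in Bubeck & Sellke (2021).
- Spectral measures concentrate very fast (Guionnet & Zeitouni, 2000).

**Notations.** All limits are taken as $d\to\infty$, with $n$ and $q$ depending on $d$. Constants in $\lesssim$ and $\gtrsim$ depend only on the kernel and on the fixed parameters of the statement. We write $\|F\|_q^2=\int F^2\,\mathrm dq$ and $\|F\|_S^2=|S|^{-1}\sum_{i\in S}F(x_i)^2$. A contraction is a linear map between Hilbert spaces with norm at most one.

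**Organization.** Sections 2 and 3 give the setting and assumptions. Section 4 states the results, Section 5 concludes, and Appendix A contains the proofs.

## 2 Problem Settings

**Data generation process:** The inputs $x_1,\dots,x_n$ are i.i.d. from the uniform distribution $p$ on the unit sphere $\mathbb S^{d-1}$. The labels are $y_i=f_\rho(x_i)+\varepsilon_i$. The noise variables are centered, have variance $\sigma^2>0$, and are independent of each other and of the inputs.

**Re-weighting in covariate shift:** The test distribution $q$ has density $w$ with respect to $p$. We measure the shift by
$$\mathsf D:=\log\int w\,\mathrm dq\ \ge 0 .$$
The weights $\bar w_i$ in (1) need not be related to $w$.

### 2.1 RKHS and kernels

The space $\mathcal H$ is the reproducing kernel Hilbert space (RKHS) of $K(x,x')=h(\langle x,x'\rangle)$, where $h(t)=\sum_{j\ge0}h_jt^j$. On the sphere, this form includes radial kernels. For real $k\ge0$, put
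$$\gamma_k:=\sum_{j>k}h_j,\qquad\text{and let}\quad \kappa:=\frac{\log n}{\log d}.$$
The number $\gamma_1$ is the implicit ridge of Chen et al. (2024). At sample size $n$, its role is played by $\gamma_\kappa$.

### 2.2 Interpolation and regression

Let $\overline W=\operatorname{diag}(\bar w_i)$. The solution of (1) is $\bar f(x)=s(x)^\top y$, where
$$s(x)=\big(K(X,X)+\lambda n\overline W^{-1}\big)^{-1}K(X,x)$$
and samples of weight zero are deleted. Its variance, and the worst-case variance, are
$$\mathsf V(\overline W,\lambda):=\sigma^2\,\mathbb E_{x\sim q}\|s(x)\|^2,\qquad \mathsf V^*:=\sup_{\overline W,\lambda}\mathsf V(\overline W,\lambda).$$
The excess risk $\mathbb E_{y|X}\|\bar f-f_\rho\|_q^2$ equals $\mathsf V$ plus a squared bias. Our lower bounds therefore apply to the excess risk for every target $f_\rho$.

For $S\subseteq[n]$, let $K_S$ and $k_S(x)$ be the kernel matrix and kernel vector of the samples in $S$. Interpolation on $S$ has coefficients and normalized variance
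$$s_S(x):=K_S^{-1}k_S(x),\qquad V_S:=\mathbb E_{x\sim q}\|s_S(x)\|^2,$$
with $V_\emptyset=0$.

## 3 Assumptions

### 3.1 Assumptions on the kernel

**Assumption 3.1 (Positive coefficients).** The function $h$ does not depend on $d$, every $h_j$ is positive, and $h(1)=1$.

Under this assumption every $K_S$ is almost surely invertible.

**Assumption 3.2 (At most polynomial decay).** There is $A>0$ such that $h_{j-2}\le(1+A/j)\,h_j$ for all $j\ge2$.

**Remark:** All kernels in Table 1 satisfy Assumption 3.1. All but the first satisfy Assumption 3.2; see Appendix A.5. The last is the neural tangent kernel (NTK) of a two-layer ReLU network with trainable hidden biases initialized at zero.

*Table 1. Kernels and their implicit ridges.*

| Kernel | $h(t)$, up to normalization | $\gamma_k$ |
|---|---|---|
| Gaussian, exponential | $e^{2t}$ | $\asymp 2^{k}/(k+1)!$ |
| Matérn-$\nu$, with $\nu,a>0$ | $\int_0^\infty e^{-u(1-t)-a/u}\,u^{-\nu-1}\,\mathrm du$ | $\asymp k^{-\nu}$ |
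| Laplace | $e^{-\sqrt{2-2t}}$ | $\asymp k^{-1/2}$ |
| ReLU NTK | $(2t+1)(\pi-\arccos t)+\sqrt{1-t^2}$ | $\asymp k^{-1/2}$ |

### 3.2 Assumption on sample size and shift

**Assumption 3.3 (Sub-exponential regime).** For a fixed $c\in(0,1)$,
$$\mathsf L:=\log(nd)+\mathsf D\le d^{1-c}.$$

**Remark:** The bounded-ratio condition of Chen et al. (2024, Assumption 3.4) implies $\int w\,\mathrm dq\lesssim d^{1/2}$, so $\mathsf D=O(\log d)$. Assumption 3.3 allows much larger shifts.

### 3.3 Summary of notations

The results involve the sample exponent $\kappa$, the implicit ridge $\gamma_\kappa$, the divergence $\mathsf D$, and the ratio
$$\mathsf R:=\frac{\mathsf L}{d\,\gamma_\kappa}.$$

## 4 Main results

### 4.1 Reduction to subsets

The following is the kernel form of Jacobi's averaging formula.

**Lemma 4.1.** $\mathsf V^*=\sigma^2\max_{S\subseteq[n]}V_S$.

In particular, $\mathsf V^*$ cannot decrease when samples are added.

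### 4.2 Variance upper bound

**Theorem 4.2 (Variance: all weights).** Let Assumptions 3.1–3.3 hold. For large $d$, with probability at least $1-2d^{-8}$, every nonempty $S\subseteq[n]$ satisfies
$$V_S\lesssim\frac{1}{1+\log|S|/\log d}+\mathsf R .$$
Consequently $\mathsf V^*\lesssim\sigma^2(1+\mathsf R)$.

**Remark:** The smallest eigenvalue of the kernel matrix gives only $\mathsf V^*\lesssim\sigma^2/\gamma_\kappa$. That bound diverges for every super-polynomial $n$. Theorem 4.2 multiplies its growing part by $\mathsf L/d$.

The key step is a deterministic inequality, Lemma A.3, which bounds the variance by the interpolation error on low-degree features. We then show that the squared error in degrees up to any fixed order is $O(\mathsf L/d)$ for all large subsets at once.

### 4.3 Variance lower bound

**Theorem 4.3 (Variance: lower bound).** Let Assumptions 3.1 and 3.2 hold, and fix $\eta\in(0,1)$. For large $d$, each bound below holds with probability at least $1-\eta$.

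(a) Let $q$ be any test distribution satisfying Assumption 3.3 and $\mathsf D\le C_0\log(nd)$, for a fixed $C_0$. Then
$$\mathsf V^*\gtrsim\sigma^2(1+\mathsf R).$$

(b) Let $\kappa\to\infty$ and $2\log n\le \mathsf D_0\le d^{1-c}$. There is a deterministic test distribution with $\|w\|_\infty\le e^{\mathsf D_0}$ and $|\mathsf D-\mathsf D_0|\le\log4$ for which the exact importance weights $\bar w_i=w(x_i)$ give
$$\mathsf V(\overline W,\lambda)\gtrsim\sigma^2\,\mathsf R\qquad\text{for all }0<\lambda\le n^{-1/2}.$$

**Remark:**

*1)* Part (a) includes $q=p$. When $\mathsf R\ge1$, part (b) shows that the true density ratio can be the worst possible weighting up to a constant. On the same problem, unweighted KRR with $\lambda=n^{-1/2}$ has variance at most $\sigma^2/(\lambda n)=\sigma^2n^{-1/2}$.

*2)* The construction keeps the samples in a thin slab at distance $\sqrt{\log n/d}$ from the equator. We choose its thickness so that the signed distance to its middle has total energy of order $\gamma_\kappa$ on these samples. The estimator then explains this label pattern by a linear function, which it extrapolates to the test inputs. A label vector of squared norm about $\gamma_\kappa$ thus produces predictions of squared size about $\mathsf L/d$.

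### 4.4 Exact constant and thresholds

Let $B_k\sim d^k/k!$ be the dimension of the space of spherical harmonics of degree $k$, and put $g_k=\gamma_k/h_k$. Define
$$\mathcal V_0(m)=\frac{m}{(m+g_0)^2},\qquad
\mathcal V_k(\zeta)=\frac12\left(\frac{1+\zeta+g_k}{\sqrt{(1+\zeta+g_k)^2-4\zeta}}-1\right)\quad(k\ge1).$$
For $k\ge1$, this is the known variance curve of unweighted interpolation at $n/B_k\to\zeta$ (Misiakiewicz, 2022; Xiao et al., 2022). It peaks at $\zeta=1+g_k$. The peak heights are
$$\pi_0=\max_{m\in\mathbb N}\mathcal V_0(m),\qquad \pi_k=\frac12\left(\sqrt{\frac{\gamma_{k-1}}{\gamma_k}}-1\right)\quad(k\ge1).$$

**Theorem 4.4 (Variance: exact constant).** Under Assumptions 3.1 and 3.3, the following limits hold in probability.

(a) For every fixed integer $\ell\ge1$,
$$\max_{S\subseteq[n],\ 1\le|S|\le d^\ell}\Big|V_S-\max_{0\le k\le\ell}\mathcal V_k(|S|/B_k)\Big|\to0 .$$

(b) If $d^k\ll n\ll d^{k+1}$ for a fixed integer $k\ge0$, then $\mathsf V^*\to\sigma^2\max\{\pi_0,\dots,\pi_k\}$.

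(c) If Assumption 3.2 holds, $\kappa\to\infty$ and $\mathsf R\to0$, then $\mathsf V^*\to\sigma^2\sup_{k\ge0}\pi_k<\infty$.

**Remark:** For $n/d\to\zeta\in(0,\infty)$, part (a) gives
$$\mathsf V^*\to\sigma^2\max\big\{\pi_0,\ \mathcal V_1(\min\{\zeta,1+g_1\})\big\}.$$
The term $\pi_0$ is needed. It is absent from the bound of Chen et al. (2024), whose linearized kernel vector omits the constant $h(0)$. When the weights tend to interpolation of a single sample, their bound tends to zero, whereas the variance tends to $\sigma^2h_0^2$.

**Corollary 4.5 (Thresholds).** Suppose $\mathsf D=O(\log d)$, and let $n=n(d)$ be arbitrary. Then $\mathsf V^*$ is bounded in probability if and only if the following condition holds.

| Kernel | Condition |
|---|---|
| Gaussian, exponential | $\log n=O(\log d)$ |
| Matérn-$\nu$ | $\log n=O\big((d\log^\nu d)^{1/(1+\nu)}\big)$ |
| Laplace, ReLU NTK | $\log n=O\big(d^{2/3}\log^{1/3}d\big)$ |

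Moreover, for the Laplace kernel with $n\ge3$ and $\log n=o(d^{2/3}\log^{1/3}d)$,
$$\mathsf V^*\to\frac{3\sigma^2}{(2+e^{\sqrt2})^2}\approx0.080\,\sigma^2\quad\text{in probability}.$$

## 5 Conclusion

For kernels with polynomially decaying coefficients, implicit regularization controls the variance of every re-weighting as long as it is at least of order $(\log(nd)+\mathsf D)/d$. This condition cannot be weakened, even for exact importance weights. It holds up to stretched-exponential sample sizes, with an exponent set by the smoothness of the kernel.

The analysis has three limitations. The training inputs are uniform on the sphere, whereas Chen et al. (2024) use linear images of vectors with independent entries. Shifts with divergence of order $d$ are not covered. Above the threshold we determine the order of the variance but not its leading constant.

## Impact statement

This work is mathematical, and we foresee no direct societal consequences.

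## A Proofs

Throughout, $d$ is large. We use the feature map
$$\Phi(x)=\bigoplus_{j\ge0}\sqrt{h_j}\,x^{\otimes j}\in\mathcal F:=\bigoplus_{j\ge0}(\mathbb R^d)^{\otimes j},\qquad \|\Phi(x)\|=1 .$$
Let $\Pi_J$ be the projection onto degrees at most $J$. Its rank is $N_J\le2d^J$. Write $\Phi_{\le J}=\Pi_J\Phi$ and $\Phi_{>J}=\Phi-\Phi_{\le J}$. Since $1-t^j\le j(1-t)$ on $[-1,1]$,
$$\|\Phi_{>J}(x)\|^2=\gamma_J,\qquad \|\Phi_{\le J}(x)-\Phi_{\le J}(x')\|^2\le\Lambda_J\|x-x'\|^2,\qquad \Lambda_J:=1+\sum_{j\le J}jh_j.\tag{2}$$

Let $Q_S$ be the projection onto the orthogonal complement of $\{\Phi(x_i):i\in S\}$. The vector $s=s_S(x)$ minimizes $\|\Phi(x)-\sum_{i\in S}s_i\Phi(x_i)\|$. Hence
$$Q_S\Phi(x)=\Phi(x)-\sum_{i\in S}s_i\Phi(x_i),\qquad \lambda_{\min}(K_S)\|s\|^2\le s^\top K_Ss\le1.\tag{3}$$

We use two results from the literature.

**Fact 1** (Ledoux, 2001, Chapter 5). If $F$ is 1-Lipschitz on $(\mathbb S^{d-1})^m$ for the Euclidean metric, then
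$$p^{\otimes m}(|F-\mathbb EF|>u)\le2e^{-(d-2)u^2/2}.$$

**Fact 2** (Misiakiewicz, 2022, Section 1.1.1). Let $P_j$ be the degree-$j$ Gegenbauer polynomial of $\mathbb S^{d-1}$, normalized by $P_j(1)=1$. Fix $j\ge1$ and let $m/B_j\to\zeta\in(0,\infty)$. For i.i.d. uniform points, the spectral distribution of $[P_j(\langle x_i,x_{i'}\rangle)]_{i,i'\le m}$ converges weakly, almost surely, to the Marchenko–Pastur law $\mathrm{MP}_\zeta$ with ratio $\zeta$ and mean one.

Put $\epsilon^2:=25\,\mathsf L/d$. Fix an integer $b\ge6/c$, so that $\epsilon^b\le d^{-2}$. By Cauchy–Schwarz, $q(E)^2\le e^{\mathsf D}p(E)$ for every event $E$. With Fact 1, this shows that every 1-Lipschitz $F$ on the sphere satisfies
$$p(|F-\mathbb E_pF|>\epsilon)\le e^{-10\mathsf L},\qquad q(|F-\mathbb E_pF|>\epsilon)\le(nd)^{-4}.\tag{4}$$

### A.1 Reduction to subsets

*Proof of Lemma 4.1.* Let $G\succ0$, $u\ge0$ and $v=G^{-1}e_i$. The Sherman–Morrison formula gives
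$$(G+ue_ie_i^\top)^{-1}=(1-\alpha)\,G^{-1}+\alpha\Big(G^{-1}-\frac{vv^\top}{v_i}\Big),\qquad\alpha=\frac{uv_i}{1+uv_i}\in[0,1).$$
The last matrix in parentheses is obtained by deleting row and column $i$ of $G$, inverting, and padding with zeros.

Apply this to the diagonal entries of $\lambda n\overline W^{-1}$, one at a time. It writes $s(x)$ as a convex combination of the zero-padded vectors $s_S(x)$, with coefficients independent of $x$. Convexity gives $\mathsf V^*\le\sigma^2\max_SV_S$. For the reverse inequality, take $\bar w_i=\mathbf 1\{i\in S\}$ and let $\lambda\downarrow0$. ∎

### A.2 Upper bound

**Lemma A.1.** Under Assumptions 3.1 and 3.3, the following hold with probability at least $1-2d^{-8}$.

(i) $|\langle x_i,x_{i'}\rangle|\le\epsilon$ for all $i\ne i'$.

(ii) For every $J\ge1$, every $S$ with $|S|\ge8d^{2J}$, and every contraction $M$ on $\mathcal F$, the function $F=\|M\Phi_{\le J}\|$ satisfies
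$$\|F\|_q\le\sqrt2\,\|F\|_S+5\epsilon\sqrt{\Lambda_J}.$$

*Proof.* By (4), part (i) fails with probability at most $n^2e^{-10\mathsf L}\le d^{-8}$.

For (ii), replace $M$ by $(\Pi_JM^*M\Pi_J)^{1/2}$. This leaves $F$ unchanged, so we may assume that $M$ is an $N_J\times N_J$ matrix. These contractions have an $\epsilon$-net in operator norm of size at most $(3/\epsilon)^{N_J^2}\le e^{\mathsf LN_J^2}$.

For a net point $M'$, let $F'=\|M'\Phi_{\le J}\|$. Call $x$ *exceptional* if $|F'(x)-\mathbb E_pF'|>\epsilon\sqrt{\Lambda_J}$. By (2) and (4), the probability of having at least $N_J^2$ exceptional samples is at most $(ne^{-10\mathsf L})^{N_J^2}$. Summing over the net and over $J$ gives at most $\sum_Je^{-8\mathsf LN_J^2}\le d^{-8}$.

Outside this event, fix $M$ and $S$, and take a net point within $\epsilon$ of $M$. Since $N_J^2\le|S|/2$, more than half of the points in $S$ are not exceptional. One of them satisfies $F(x_i)\le\sqrt2\|F\|_S$. Every non-exceptional $x$ therefore satisfies
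$$F(x)\le\sqrt2\|F\|_S+2\epsilon+2\epsilon\sqrt{\Lambda_J}.$$
The exceptional set has $q$-measure at most $\epsilon^2$, and $F\le1$ everywhere. This proves (ii). ∎

On this event, Gershgorin's theorem applied to each matrix $[\langle x_i,x_{i'}\rangle^j]$ with $j>k$ gives
$$K_S\succeq\tfrac12\gamma_kI\qquad\text{whenever }|S|\,\epsilon^k\le\tfrac12.\tag{5}$$

**Lemma A.2.** Work on the event of Lemma A.1. Let $j\ge1$ and $|S|\ge8d^{2bj}$. Let $M$ be a contraction with $M\Phi(x_i)=0$ for all $i\in S$. Then
$$\mathbb E_q\|M\Phi(x)\|^2\lesssim\gamma_{bj}+\epsilon^2\Lambda_{bj}.$$
If $\operatorname{rank}M\le2d^j$, the term $\gamma_{bj}$ can be omitted.

*Proof.* Put $J=bj$ and $R=\|M\Phi_{>J}\|$. On $S$ we have $\|M\Phi_{\le J}\|=R$. Lemma A.1(ii) gives
$$\big(\mathbb E_q\|M\Phi\|^2\big)^{1/2}\le\|R\|_q+\sqrt2\|R\|_S+5\epsilon\sqrt{\Lambda_J}.$$
The first claim follows from $R^2\le\gamma_J$.

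For the second, let $\mu$ be either $q$ or the empirical measure of $S$. Set $C_\mu=\int\Phi_{>J}\Phi_{>J}^*\,\mathrm d\mu$. By (4) and Lemma A.1(i), in both cases $\mu^{\otimes2}(|\langle x,x'\rangle|>\epsilon)\le1/|S|$. Thus
$$\|C_\mu\|_{\rm HS}^2=\iint\Big(\sum_{l>J}h_l\langle x,x'\rangle^l\Big)^2\mathrm d\mu\,\mathrm d\mu\le\epsilon^{2J}+\frac1{|S|}\le2d^{-4j}.$$
It follows that
$$\int R^2\,\mathrm d\mu=\operatorname{Tr}(M^*MC_\mu)\le\sqrt{2d^j}\,\|C_\mu\|_{\rm HS}\le2d^{-3j/2}\le\epsilon^2.\qquad∎$$

**Lemma A.3.** Let Assumptions 3.1 and 3.2 hold. If $\langle x,x_i\rangle^2\le1/2$ for all $i\in S$, then
$$\lambda_{\min}(K_S)\,\|s_S(x)\|^2\le4A\sum_{j\ge1}\frac{\|\Pi_jQ_S\Phi(x)\|^2}{j(j+1)}.$$

*Proof.* For $v\in\mathbb R^S$, define
$$r_j(v)=x^{\otimes j}-\sum_{i\in S}v_ix_i^{\otimes j},\qquad\mathcal E(v)=\sum_{j\ge0}h_j\|r_j(v)\|^2 .$$
The quadratic $\mathcal E$ is minimized at $s=s_S(x)$. We compare $s$ with the vector $\tilde s_i=\langle x,x_i\rangle^2s_i$. Since $|s_i-\tilde s_i|\ge|s_i|/2$,
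$$\mathcal E(\tilde s)-\mathcal E(s)=(\tilde s-s)^\top K_S(\tilde s-s)\ge\tfrac14\lambda_{\min}(K_S)\|s\|^2.$$

Contracting two indices of $r_{j+2}(s)$ with the unit vector $x$ gives $r_j(\tilde s)$. Hence $\|r_j(\tilde s)\|\le\|r_{j+2}(s)\|$. By Assumption 3.2,
$$\mathcal E(\tilde s)\le\sum_{l\ge2}h_{l-2}\|r_l(s)\|^2\le\mathcal E(s)+A\sum_{l\ge2}\frac{h_l\|r_l(s)\|^2}{l}.$$
To finish, use $\frac1l=\sum_{j\ge l}\frac1{j(j+1)}$ and $\sum_{l\le j}h_l\|r_l(s)\|^2=\|\Pi_jQ_S\Phi(x)\|^2$. ∎

*Proof of Theorem 4.2.* Applying Assumption 3.2 a total of $j+1$ times gives $h_j\le e^Ah_{3j+2}$. Hence $\gamma_k\le e^A\gamma_{3k+2}$. Iterating,
$$\gamma_{k'}\gtrsim\gamma_k\ \text{ whenever }k'+1\lesssim k+1,\qquad\text{and}\qquad\gamma_k\gtrsim(k+1)^{-A}.\tag{6}$$

Work on the event of Lemma A.1 and let $m=|S|$. Let $k$ be the largest positive integer with $m\ge8d^{2bk}$, or $k=0$ if there is none. Then $k\le\kappa$ and $k+1\gtrsim1+\log m/\log d$. Also $m\epsilon^{b^2(k+2)}\le1/2$, so (5) and (6) give
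$$\lambda_{\min}(K_S)\gtrsim\gamma_k\ge\gamma_\kappa.\tag{7}$$
If $k=0$, the claim follows from (3).

Let $k\ge1$. By (4), the hypothesis of Lemma A.3 fails on a set of $q$-measure at most $n(nd)^{-4}\le\epsilon^2$. On that set we use (3). Elsewhere we integrate Lemma A.3 and bound its terms by Lemma A.2:

- For $j\le k$, take $M=\Pi_jQ_S$, which has rank at most $2d^j$.
- For $j>k$, use $\|\Pi_jQ_S\Phi\|\le\|Q_S\Phi\|$ and take $M=Q_S$ with index $k$.

This gives
$$\gamma_kV_S\lesssim\epsilon^2+\epsilon^2\sum_{j\ge1}\frac{\Lambda_{bj}}{j(j+1)}+\frac{\gamma_k}{k+1}.$$
The series is bounded:
$$\sum_{j\ge1}\frac{\Lambda_{bj}}{j(j+1)}=1+\sum_{l\ge1}lh_l\sum_{j\ge l/b}\frac1{j(j+1)}\le1+b.$$
Therefore $V_S\lesssim1/(k+1)+\epsilon^2/\gamma_\kappa$. Lemma 4.1 gives the bound on $\mathsf V^*$. ∎

### A.3 Lower bound

Suppose $\kappa\to\infty$. Then $d=n^{o(1)}$, and $\gamma_\kappa=n^{-o(1)}$ by (6).

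Write $x=ze_1+\sqrt{1-z^2}\,\theta$, with $\theta$ a unit vector orthogonal to $e_1$. Under $p$, the vector $\theta$ is uniform and independent of $z$. The density of $z$ is $\varphi(z)=c_d(1-z^2)^{(d-3)/2}$, where $c_d\asymp\sqrt d$.

For a constant $T\ge1$, define $z_0$, $\delta$ and the slab $\Omega$ by
$$z_0=\sqrt{\frac{\log n}{d}},\qquad 2n\varphi(z_0)\,\delta^3=T\gamma_\kappa,\qquad\Omega=\{x:|z-z_0|\le\delta\}.$$
Then $\varphi(z_0)=n^{-1/2+o(1)}$ and $\delta=n^{-1/6+o(1)}$. Since $d\delta\to0$, the density $\varphi$ is constant on the slab up to a factor $1+o(1)$. Hence
$$np(\Omega)=(1+o(1))\,T\gamma_\kappa/\delta^2=n^{1/3+o(1)}.\tag{8}$$

**Lemma A.4.** Let Assumptions 3.1–3.3 hold with $\kappa\to\infty$, and fix $\eta,c_0>0$. There is $T=T(h,c,\eta,c_0)$ with the following property. If $\|z-z_0\|_q\ge c_0\epsilon$, then for large $d$ the set $S=\{i:x_i\in\Omega\}$ satisfies $V_S\gtrsim\mathsf R$ with probability at least $1-\eta/2$.

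*Proof.* By (8) and Chebyshev's inequality, with probability $1-o(1)$ the size $m=|S|$ satisfies
$$T\gamma_\kappa/2\le m\delta^2\le2T\gamma_\kappa .$$
In Steps 1 and 2 we condition on such an index set $S$. Its points are then i.i.d. from $p(\cdot\mid\Omega)$.

Let $\bar z$ and $\varsigma$ be the mean and standard deviation of $z$ on the slab, so that $\varsigma\sim\delta/\sqrt3$. Put
$$f(x)=z-\bar z,\qquad\xi=f(x)/\varsigma,\qquad\xi_i=f(x_i)/\varsigma .$$
The $\xi_i$ are centered, have variance one, and satisfy $|\xi_i|\le4$. We have $f=\langle\omega,\Phi(\cdot)\rangle$ for
$$\omega=(-\bar z/\sqrt{h_0})\oplus(e_1/\sqrt{h_1})\oplus0\oplus\cdots .$$
We will show that $\omega$ is close to the span of the selected features.

*Step 1: the mean of $\xi\Phi(x)$.* Its components of degrees zero and one are $0$ and $\varsigma\sqrt{h_1}\,e_1$.

For $j\ge2$, let $M_j(z)=\mathbb E_\theta\,x^{\otimes j}$. Its derivative is a sum of $j$ permutations of $\mathbb E_\theta[\partial_zx\otimes x^{\otimes(j-1)}]$, and $\|\partial_zx\|^2\le2$ on the slab. Let $\theta'$ be an independent copy of $\theta$. Put $\rho=\langle\theta,\theta'\rangle$ and $t=z^2+(1-z^2)\rho$. Then
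$$\|M_j'(z)\|^2\le2j^2\,\mathbb E|t|^{j-1}\le8\,\mathbb E\frac{|t|}{(1-|t|)^3},$$
using $\sum_{j\ge2}j^2u^{j-1}\le4u/(1-u)^3$ for $0\le u<1$.

The right side is $o(1)$ uniformly on the slab. Indeed, $|t|\le z^2+|\rho|$ and $1-|t|\ge(1-|\rho|)/2$. The density of $\rho$ is proportional to $(1-\rho^2)^{(d-4)/2}$, so $\mathbb E\rho^2\to0$ and $\mathbb E(1-|\rho|)^{-6}=O(1)$. Cauchy–Schwarz gives the claim.

Since $\mathbb E[\xi x^{\otimes j}]=\mathbb E[\xi(M_j(z)-M_j(z_0))]$ and $\sum_jh_j=1$, we obtain
$$\big\|\mathbb E[\xi\Phi(x)]-\varsigma\sqrt{h_1}\,e_1\big\|=o(\delta).\tag{9}$$

*Step 2: an approximation from the span.* Let $k=\lfloor\kappa/10\rfloor$, so that $\gamma_k\lesssim\gamma_\kappa$ by (6). Let $H$ be the orthogonal projection of $\mathbb R^S$ onto the vectors $(g(\theta_i))_{i\in S}$, where $g$ ranges over polynomials of degree at most $k$. Its rank is at most $N:=2n^{1/10}$.

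Put $\boldsymbol\xi=(\xi_i)_{i\in S}$, $\Psi_i=\mathbb E[\Phi(x_i)\mid\theta_i]$ and $\Delta_i=\Phi(x_i)-\Psi_i$. Consider
$$U:=\sum_i[(I-H)\boldsymbol\xi]_i\,\Phi(x_i)
=\underbrace{\sum_i[(I-H)\boldsymbol\xi]_i\Psi_i}_{U_1}+\underbrace{\sum_i\xi_i\Delta_i}_{U_2}-\underbrace{\sum_{i,j}H_{ij}\xi_j\Delta_i}_{U_3}.$$

The coordinates of $\Pi_k\Psi_i$ are polynomials of degree at most $k$ in $\theta_i$. Hence $\Pi_kU_1=0$. Let $G$ be the Gram matrix of the vectors $(I-\Pi_k)\Psi_i$. Since $\boldsymbol\xi$ is independent of the $\theta_i$,
$$\mathbb E\|U_1\|^2=\mathbb E\operatorname{Tr}((I-H)G)\le m\gamma_k.$$

The vector $U_2$ is an i.i.d. sum with mean $m\,\mathbb E[\xi\Phi(x)]$. Two slab points with the same $\theta$ are at distance at most $2\sqrt2\,\delta$. So (2) gives $\|\Delta_i\|^2\le8\delta^2\Lambda_k+4\gamma_k\lesssim\gamma_\kappa$, where we used $\Lambda_k\le k+1=n^{o(1)}$. Thus
$$\mathbb E\|U_2-\mathbb EU_2\|^2\lesssim m\gamma_\kappa.$$

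The diagonal part of $U_3$ has norm at most $8\operatorname{Tr}H\le8N$. Given the $\theta_i$, the pairs $(\xi_i,\Delta_i)$ are independent and centered. Two off-diagonal terms are therefore uncorrelated unless they involve the same unordered pair of indices. Each $\xi_j\Delta_i$ with $i\ne j$ has second moment at most one. So the off-diagonal part has second moment at most $2\|H\|_{\rm F}^2\le2N$.

Since $N^2=o(m\gamma_\kappa)$, these bounds give $\mathbb E\|U-m\,\mathbb E[\xi\Phi(x)]\|^2\lesssim m\gamma_\kappa$. Using $Q_SU=0$, (9) and $\bar z\to0$, we get
$$\mathbb E\|Q_S\omega\|^2\le\mathbb E\Big\|\omega-\frac{U}{h_1m\varsigma}\Big\|^2\lesssim\frac{\gamma_\kappa}{m\delta^2}+o(1)\lesssim\frac1T+o(1).\tag{10}$$
The implied constants do not depend on $T$.

*Step 3: extrapolation.* Let $f_S(x)=\sum_{i\in S}[s_S(x)]_if(x_i)$ be the interpolant of $f$. By (3), $f-f_S=\langle Q_S\omega,\Phi(\cdot)\rangle$, and this function vanishes on $S$. On the event of Lemma A.1, Lemma A.2 with $j=1$ and a rank-one map gives
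$$\|f-f_S\|_q\lesssim\epsilon\,\|Q_S\omega\|.$$
By (10) and Markov's inequality, we can choose $T$ so that $\|f-f_S\|_q\le c_0\epsilon/4$ with probability at least $1-\eta/4-o(1)$.

Also $\|f\|_q\ge c_0\epsilon-\delta\ge c_0\epsilon/2$. Cauchy–Schwarz now gives
$$\frac{c_0^2\epsilon^2}{16}\le\|f_S\|_q^2\le V_S\sum_{i\in S}f(x_i)^2\le4m\delta^2V_S\le8T\gamma_\kappa V_S.\qquad∎$$

*Proof of Theorem 4.3.* (a) By (4), $V_{\{1\}}=\mathbb E_qh(\langle x,x_1\rangle)^2\to h_0^2$. With Lemma 4.1, this settles the dimensions in which $\mathsf R\le1$.

Along the remaining dimensions $\gamma_\kappa\le d^{-c}$, so $\kappa\to\infty$. Choose the sign of $e_1$ so that $\mathbb E_qz\le0$. Then $\|z-z_0\|_q\ge z_0\gtrsim\epsilon$, because $\mathsf L\lesssim\log n$. Lemmas A.4 and 4.1 give the claim.

(b) Let $\Omega'=\{z\le-z_1\}$ be the cap with $p(\Omega')=e^{-\mathsf D_0}$. For $v=\frac12\sqrt{\mathsf D_0/d}$, we have $p(z\le-v)\ge v\,\varphi(2v)\ge e^{-\mathsf D_0}$. Hence $z_1\ge v$. Define
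$$q=\tfrac12\,p(\cdot\mid\Omega)+\tfrac12\,p(\cdot\mid\Omega').$$
Since $1/p(\Omega)\le n$, we have $\|w\|_\infty\le e^{\mathsf D_0}$ and $e^{\mathsf D_0}/4\le\int w\,\mathrm dq\le e^{\mathsf D_0}$.

Assumption 3.3 holds with $c/2$ in place of $c$. Moreover $\|z-z_0\|_q^2\ge z_1^2/2\gtrsim\epsilon^2$, with a constant independent of $T$. We may therefore choose $T$ as in Lemma A.4 and obtain $V_S\gtrsim\mathsf R$.

With probability at least $1-1/n$, no sample lies in $\Omega'$. The exact weights then equal $1/(2p(\Omega))$ on $S$ and vanish elsewhere. So $s(x)=(K_S+rI)^{-1}k_S(x)$, where by (8)
$$r=2\lambda np(\Omega)\le n^{-1/6+o(1)}.$$
By (7), $r\le\lambda_{\min}(K_S)$. Hence $\|s(x)\|\ge\|s_S(x)\|/2$, and $\mathsf V(\overline W,\lambda)\ge\sigma^2V_S/4$. ∎

### A.4 Exact constant

We recall standard facts about spherical harmonics. There are maps $Y_j:\mathbb S^{d-1}\to\mathbb R^{B_j}$ such that
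$$\langle Y_j(x),Y_j(x')\rangle=P_j(\langle x,x'\rangle),\qquad\mathbb E_pY_jY_l^\top=\mathbf 1\{j=l\}\,I/B_j .$$
Since $|P_j'|\le j^2$ on $[-1,1]$, the map $Y_j$ is $j$-Lipschitz.

With $\rho$ a coordinate of a uniform point on $\mathbb S^{d-2}$, we have $P_j(t)=\mathbb E(t+\mathrm i\rho\sqrt{1-t^2})^j$. For fixed $j$, it follows that $P_j(t)\to t^j$, and that $|P_j(t)|\le C_j\epsilon^j$ for $|t|\le\epsilon$.

Each monomial is a convex combination of Gegenbauer polynomials. Hence $h=\sum_ja_jP_j$ with $a_j\ge0$ and $\sum_j|a_j-h_j|\to0$.

For a subset $S$ of size $m$, let $G_j=[P_j(\langle x_i,x_{i'}\rangle)]_{i,i'\in S}$. Let $Z_j$ have rows $\sqrt{a_j}\,Y_j(x_i)^\top$. Then
$$K_S=\sum_ja_jG_j=\sum_jZ_jZ_j^\top.$$

**Lemma A.5.** Place the samples for all $d$ on one probability space. Almost surely, the following holds for every $j\ge1$ and every sequence of nonempty subsets along any subsequence of dimensions. If $m/B_j\to\zeta\in[0,\infty)$, then the spectral distribution of $G_j$ tends to $\mathrm{MP}_\zeta$. Here $\mathrm{MP}_0$ is the point mass at one.

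*Proof.* Let $\psi$ be bounded and 1-Lipschitz. By the Hoffman–Wielandt inequality for singular values, $m^{-1}\operatorname{Tr}\psi(G_j^{1/2})$ is a $(j/\sqrt m)$-Lipschitz function of $(x_i)_{i\in S}$. By Fact 1, the probability that it deviates from its mean by more than $u$ for some $S$ is at most
$$\sum_{m\ge1}2n^m\exp\Big(-\frac{(d-2)mu^2}{2j^2}\Big).$$
This is summable in $d$, because $\log n\le d^{1-c}$. Apply the Borel–Cantelli lemma over all $j$, all rational $u>0$, and a countable convergence-determining family of functions $\psi$.

It remains to identify the limit of the mean, which depends on $S$ only through $m$. For $\zeta>0$ this is Fact 2. For $\zeta=0$, use $m^{-1}\mathbb E\|G_j-I\|_{\rm F}^2=(m-1)/B_j\to0$. ∎

*Proof of Theorem 4.4.* (a) Fix a realization for which Lemma A.5 holds, and for which Lemma A.1(i) holds for all large $d$. Such realizations have probability one.

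Take any sequence of subsets with $1\le m\le d^\ell$. After passing to a subsequence, $m/B_k\to\zeta_k\in[0,\infty]$ for each $k$. At most one $\zeta_k$ lies in $(0,\infty)$, and $\zeta_k=0$ for $k>\ell$. Each $\mathcal V_k$ tends to zero at $0$ and at $\infty$. It therefore suffices to prove
$$V_S\to\sum_{k\le\ell}\mathcal V_k(\zeta_k).$$

For $j=b(\ell+1)$, we have $\|G_j-I\|\le C_jm\epsilon^j\to0$. With $\lambda_0=h_j/2$, this gives
$$K_S\succeq Z_kZ_k^\top+\lambda_0I\qquad(k\le\ell).\tag{11}$$

*Step 1: replacing $q$ by $p$.* We have $s_S(x)=M\Phi(x)$ for a linear map $M$ with $\|M\|^2\le1/\lambda_0$. Fix $J$. By (2) and (4), the bounded function $\|s_S(x)\|$ is within $(\sqrt{\gamma_J}+\epsilon\sqrt{\Lambda_J})/\sqrt{\lambda_0}$ of a constant, outside a set of vanishing measure under both $p$ and $q$.

Letting $d\to\infty$ and then $J\to\infty$ gives $V_S=\mathbb E_p\|s_S(x)\|^2+o(1)$. By orthogonality of the harmonics,
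$$\mathbb E_p\|s_S(x)\|^2=\sum_{k\ge0}v_k,\qquad v_k:=\frac{a_k}{B_k}\|K_S^{-1}Z_k\|_{\rm F}^2 .$$
We also use $\Gamma_k:=Z_k^\top K_S^{-1}Z_k\preceq I$ and $u_k:=\operatorname{Tr}\Gamma_k/B_k$.

*Step 2: degrees with $\zeta_k=0$.* Let $k_+$ be the smallest such degree. Then
$$\sum_{k\ge k_+}v_k\le\frac{\operatorname{Tr}K_S^{-1}}{B_{k_+}}\le\frac{m}{\lambda_0B_{k_+}}\to0.$$

*Step 3: a degree with $\zeta:=\zeta_k\in(0,\infty)$.* If $k=0$, then $m$ is eventually constant and $K_S\to h_0\mathbf 1\mathbf 1^\top+\gamma_0I$. Hence $v_0\to\mathcal V_0(\zeta)$ and $u_0\to\mathcal U_0(\zeta):=\zeta/(\zeta+g_0)$.

Let $k\ge1$. Call a matrix *negligible* if it is the sum of one of rank $o(m)$ and one of norm $o(1)$. Put $\widetilde K=Z_kZ_k^\top+\gamma_kI$. For fixed $J>k$:

- the degrees below $k$ have total rank $o(m)$;
- for $k<j\le J$, the matrix $a_jG_j-h_jI$ is negligible by Lemma A.5;
- the positive semidefinite matrix $\sum_{j>J}a_jG_j$ has trace $m(\gamma_J+o(1))$, so at most $2m\sqrt{\gamma_J}$ of its eigenvalues exceed $\sqrt{\gamma_J}$.

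Letting $J\to\infty$ slowly shows that $K_S-\widetilde K$ is negligible.

The matrices $K_S^{-1}$, $K_S^{-1}Z_k$ and $\widetilde K^{-1}Z_k$ have bounded norm. By the resolvent identity, both
$$(K_S^{-1}-\widetilde K^{-1})Z_k\qquad\text{and}\qquad Z_k^\top(K_S^{-1}-\widetilde K^{-1})Z_k$$
are negligible. Both are also bounded, being differences of bounded matrices. So replacing $K_S$ by $\widetilde K$ changes $u_k$ and $v_k$ by $o(1)$.

With $g=g_k$, Lemma A.5 and the Marchenko–Pastur Stieltjes transform give
$$u_k\to\zeta\int\frac{t}{t+g}\,\mathrm{MP}_\zeta(\mathrm dt)=\frac{1+\zeta+g-\sqrt{(1+\zeta+g)^2-4\zeta}}2=:\mathcal U_k(\zeta),$$
$$v_k\to\zeta\int\frac{t}{(t+g)^2}\,\mathrm{MP}_\zeta(\mathrm dt)=-\partial_g\,\mathcal U_k(\zeta)=\mathcal V_k(\zeta).$$

*Step 4: degrees with $\zeta_k=\infty$.* By (11),
$$\lambda_0Z_k^\top K_S^{-2}Z_k\preceq\Gamma_k-\Gamma_k^2\preceq I-\Gamma_k .$$
Hence $v_k\le(1-u_k)/\lambda_0$.

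The identity $\beta^\top\Gamma_k\beta=\max_{\alpha\in\mathbb R^S}(2\alpha^\top Z_k\beta-\alpha^\top K_S\alpha)$ shows that $u_k$ is nondecreasing in $S$. For a fixed integer $\zeta\ge1$, apply Step 3 to a subset of $S$ of size $\zeta B_k$. This gives $\liminf u_k\ge\mathcal U_k(\zeta)$. Since $\mathcal U_k(\zeta)\to1$ as $\zeta\to\infty$, we get $v_k\to0$. This proves (a).

(b) Apply (a) with $\ell=k+1$, together with Lemma 4.1.

(c) Part (a), applied for every $\ell$, shows that $\mathsf V^*/\sigma^2\ge\pi_k-o_{\mathbb P}(1)$ for each $k$.

For the upper bound, Theorem 4.2 gives $V_S\le C/\ell+o(1)$ for all $|S|>d^\ell$, with high probability. Choose $\ell$ with $C/\ell<\pi_0$. Part (a) bounds the remaining subsets by $\max_{k\le\ell}\pi_k+o_{\mathbb P}(1)$. The supremum of the $\pi_k$ is therefore finite and equals the limit. ∎

### A.5 Examples and thresholds

**Matérn and Laplace kernels.** The Laplace kernel is the Matérn kernel with $\nu=a=1/2$. In general,
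$$h_j\propto\frac{I_j}{j!},\qquad I_j=\int_0^\infty u^{j-\nu-1}e^{-u-a/u}\,\mathrm du\sim\Gamma(j-\nu).$$
Thus $h_j\asymp j^{-1-\nu}$ and $\gamma_k\asymp k^{-\nu}$. Integration by parts gives $I_j\ge(j-1-\nu)I_{j-1}$, that is,
$$jh_j\ge(j-1-\nu)h_{j-1}.\tag{12}$$
Applying (12) twice gives Assumption 3.2 for large $j$. Enlarging $A$ covers the remaining $j$.

**ReLU NTK.** Write $\arcsin t=\sum_{j\text{ odd}}c_jt^j$. Then $c_j\asymp j^{-3/2}$ and $c_{j-2}/c_j=j(j-1)/(j-2)^2$. The unnormalized kernel coefficients are positive for $j=0,1$. They equal $c_j$ for odd $j\ge3$, and $(1+1/j)c_{j-1}$ for even $j\ge2$. Both assumptions follow, with $\gamma_k\asymp k^{-1/2}$.

*Proof of Corollary 4.5.* For the Gaussian kernel, $h_j=e^{-2}2^j/j!$. Hence $\gamma_{k-1}/\gamma_k\sim k/2$ and $\pi_k\to\infty$. If $\kappa$ is bounded, Theorem 4.4(a) bounds $\mathsf V^*$. If $\kappa\to\infty$ along a subsequence, apply that theorem to the first $d^{k+1}$ samples, for each fixed $k$. It shows that $\mathsf V^*\to\infty$ in probability along the subsequence.

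For the other kernels, put $\tau_d=(d\log^\nu d)^{1/(1+\nu)}$, with $\nu=1/2$ for the Laplace kernel and the NTK. If $\log n\le\tau_d\log d$, then Assumption 3.3 holds and
$$\mathsf R\asymp\big(\log(nd)/\tau_d\big)^{1+\nu}.$$
Theorems 4.2 and 4.3(a) prove the equivalence in this range. For larger $n$, the variance $\mathsf V^*$ diverges because it is nondecreasing in the sample.

Finally, consider the Laplace kernel. Here $h_0=e^{-\sqrt2}$ and $h_1=h_0/\sqrt2$. Direct evaluation gives
$$\pi_0=\mathcal V_0(3)=\frac3{(2+e^{\sqrt2})^2}>0.080,\qquad\pi_1<0.069 .$$
Summing (12) over $j>k$ gives $kh_k\le\gamma_{k-1}/2$. For $k\ge2$ this yields $\gamma_{k-1}/\gamma_k\le4/3$, so $\pi_k<0.078$. Hence $\sup_k\pi_k=\pi_0$.

The lower limit follows from Theorem 4.4(a) applied to three samples. For the upper limit, add samples if necessary so that $\kappa\to\infty$ while $\log n=o(\tau_d)$, and apply Theorem 4.4(c). ∎
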